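# The Worst-Case Rate of the Frank-Wolfe Algorithm for the m-Exact-Sparse Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine, up to absolute constants, how many iterations the Frank-Wolfe algorithm needs in the worst case to reconstruct an $m$-sparse signal in a quasi-incoherent dictionary. One formula covers every sparsity, coherence, feasible radius and accuracy. The upper bound improves the known ones by an unbounded factor, and an equiangular dictionary attains it. For large radii we obtain the exact limiting rate, which is also the exact worst-case rate of Matching Pursuit. Finally, as soon as quasi-incoherence fails, the worst-case squared residual after $k$ iterations on the $l_1$ ball of radius $\beta$ is of order $\beta^2/k$, as for an arbitrary dictionary.

## 1 Introduction

A signal is $m$-sparse in a dictionary if it is a linear combination of $m$ atoms, and the $m$-Exact-Sparse problem asks for this combination. A dictionary of coherence $\mu$ is quasi-incoherent if $\mu<1/(2m-1)$. Under this condition, Tropp [15] and Gribonval and Vandergheynst [8] showed that Orthogonal Matching Pursuit and Matching Pursuit (MP) select only correct atoms. For MP, each iteration multiplies the squared residual by at most $1-\lambda/m$, where $\lambda=1-(m-1)\mu$ [8].

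Cherfaoui, Emiya, Ralaivola and Anthoine [4] extended these properties to the Frank-Wolfe algorithm [7] on an $l_1$ ball. Their longer paper [5] proves the factor $1-\lambda\tau^2/(16m)$ beyond some iteration, where $\tau$ is the relative slack of the $l_1$ constraint. Based on experiments, it suggests that the rate can be improved, that $\tau>0$ is necessary, and that the coherence condition might be slightly relaxed. Rates of the same type follow from the interior-optimum arguments of Guélat and Marcotte [9] and of Beck and Teboulle [1].

The known lower bounds do not decide how good these rates are. Those that count selected atoms [10, 16] stop once the number of iterations reaches the dimension. Slow convergence toward a boundary optimum goes back to Canon and Cullum [3], and [17] computes it exactly on a triangle. Tight examples for the away-step variant appear in [14]. Cai, Wang and Xu [2] showed that sparse representations need not be unique at $\mu=1/(2m-1)$, but this does not prevent the residual from decaying exponentially.

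In this paper, we prove that in quasi-incoherent dictionaries the worst-case number of iterations for relative accuracy $\varepsilon$ is of order
$$m\left(1+\frac{\log(1+\tau^2/\varepsilon^2)}{-\log(1-\lambda\tau^2)}\right).$$
We then compute the exact exponential rate of MP, and of Frank-Wolfe in the large-radius limit. We also show that the coherence condition cannot be relaxed at all. We do not determine the exact worst-case rate of Frank-Wolfe at a fixed finite radius.

## 2 The problem and the algorithm

### 2.1 The m-Exact-Sparse problem

Let $\Phi=[\varphi_1,\dots,\varphi_n]\in\mathbb R^{d\times n}$ have unit-norm columns. Its coherence is $\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$. We write $x(i)$ for the coordinates of a vector and $\|\cdot\|$ for the Euclidean norm. Given $y=\Phi x^*$, we consider
$$\min_x\ f(x)=\tfrac12\|y-\Phi x\|^2\quad\text{s.t. }\|x\|_1\le\beta .$$

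Fix $m\ge2$, $\mu\in[0,1)$ and $\rho\in(0,1]$. An *instance* is a dictionary of any size and of coherence at most $\mu$, together with a vector $x^*$ that has $m$ nonzero entries and satisfies $\|x^*\|_1=\rho\beta$. The slack is $\tau=1-\rho$.

### 2.2 The Frank-Wolfe algorithm

**Algorithm 1.** Set $x_0=0$. For $k\ge0$, with $r_k=y-\Phi x_k$:

1. Choose $i_k\in\arg\max_i|\langle\varphi_i,r_k\rangle|$ and set $s_k=\operatorname{sign}(\langle\varphi_{i_k},r_k\rangle)\,\beta e_{i_k}$.
2. Let $\gamma_k$ minimize $f(x_k+\gamma(s_k-x_k))$ over $[0,1]$, with $\gamma_k=0$ if $r_k=0$.
3. Set $x_{k+1}=x_k+\gamma_k(s_k-x_k)$.

MP selects $i_k$ in the same way and sets $r_{k+1}=r_k-\langle\varphi_{i_k},r_k\rangle\varphi_{i_k}$. Ties are broken arbitrarily unless stated otherwise.

In all proofs we rescale so that $\beta=1$, and we write
$$p_k=\Phi x_k,\quad v_k=\Phi s_k-p_k,\quad E_k=\|r_k\|^2,\quad M_k=\|\Phi^tr_k\|_\infty,\quad H_k=\langle r_k,v_k\rangle .$$
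The next lemma collects standard facts. Part (b) follows [5, Lemma 1].

**Lemma 1.** *For every instance and every $k$ with $r_k\ne0$:*

*(a) $H_k\ge\tau M_k+E_k$.*

*(b) $\gamma_k=H_k/\|v_k\|^2\in(0,1)$. Hence $r_{k+1}\perp v_k$ and $E_{k+1}=E_k-\gamma_k^2\|v_k\|^2\le E_k-H_k^2/4$.*

*(c) If $\|x_k\|_1\le X\le\frac1{21}$, then $|\gamma_k-M_k|\le\frac{10}3XM_k$ and $\gamma_k\le\frac76M_k$.*

*Proof.* (a) We have $H_k=M_k-\langle r_k,y\rangle+E_k$ and $\langle r_k,y\rangle\le\rho M_k$.

(b) Since $H_k>0$ and $\|v_k\|\le2$, it suffices to exclude $\gamma_k=1$. No two atoms are collinear, so $\|y\|<1$ and $\gamma_0=M_0<1$. The vertex $s_0$ minimizes $f$ among all vertices. Thus $f(x_{k+1})\le f(x_1)<f(s_0)\le f(s_k)$, and $x_{k+1}\ne s_k$.

(c) We have $|H_k-M_k|\le XM_k$ and $|\|v_k\|-1|\le X$. Therefore $|\gamma_k/M_k-1|\le3X/(1-X)^2\le\frac{10}3X<\frac16$. ∎

Parts (a) and (b) give $1/E_{k+1}\ge1/E_k+1/4$. This is the classical bound, valid for every instance:
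$$\|r_k\|^2\le4\beta^2/k. \tag{1}$$

## 3 Worst-case convergence rate and loss of recovery

Theorems 1 and 2 give matching bounds on the number of iterations, and Theorem 3 gives exact rates. These three theorems assume $\mu<1/(2m-1)$. Theorem 4 treats the opposite case.

In the quasi-incoherent case, for $0<\varepsilon\le\frac12$, we set
$$\eta=(m-1)\mu,\qquad \lambda=1-\eta,\qquad \kappa=\lambda\tau^2,\qquad L=\frac{\log(1+\tau^2/\varepsilon^2)}{-\log(1-\kappa)} .$$
When $\tau=0$, $L$ takes its limiting value $1/(\lambda\varepsilon^2)$.

We use one known result: *if $\mu<1/(2m-1)$, then MP [8, 15] and Algorithm 1 [5, Theorem 1] select only indices in the support of $x^*$, as long as the residual is nonzero.*

We may therefore view $x^*$ and $x_k$ as vectors of $\mathbb R^m$. Let $G$ be the Gram matrix of the support atoms and $g_k=G(x^*-x_k)$, so that $M_k=\|g_k\|_\infty$. The $l_1$ and $l_2$ operator norms of $G-I$ are at most $\eta$. Hence
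$$\lambda E_k\le\|g_k\|^2\le(1+\eta)E_k,\qquad E_k\ge\lambda\|x^*-x_k\|^2 . \tag{2}$$
An iteration of Algorithm 1 erases a largest entry of $g_k$ and adds a perturbation:
$$g_{k+1}=g_k-g_k(i_k)e_{i_k}+\zeta_k,\qquad \zeta_k=(M_k-\gamma_k)s_k-\gamma_k(G-I)s_k+\gamma_kGx_k . \tag{3}$$

### 3.1 The upper bound

One step can reduce the residual by as little as a fraction of order $1/m$. We gain by analysing $m$ steps together. The fact that a freshly updated coordinate has zero gradient was used in a different way by Nutini et al. [13].

**Lemma 2.** *Let $0\le\delta<1$. Suppose that vectors $g_k\in\mathbb R^m$ satisfy $g_{k+1}=g_k-g_k(i_k)e_{i_k}+\zeta_k$, with $|g_k(i_k)|=\|g_k\|_\infty=M_k$ and $\|\zeta_k\|_1\le\delta M_k$. Then $\|g_m\|_1\le\delta\|g_0\|_1$.*

*Proof.* Let $R=\sum_{k<m}M_k$. The usual one-step estimate is
$$\|g_{k+1}\|_1\le\|g_k\|_1-(1-\delta)M_k . \tag{4}$$
It gives $\|g_m\|_1\le\|g_0\|_1-(1-\delta)R$.

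Call a time $k<m$ a *repeat* if $i_k$ was selected earlier. There are as many repeats as indices not selected before time $m$. Fix a bijection $l\mapsto k(l)$ from these indices to the repeats.

Suppose that index $i$ is selected at times $k_1<\dots<k_s<m$. Its entry is erased at each of these times, so
$$|g_m(i)|+M_{k_2}+\dots+M_{k_s}\le\sum_{k<m}|\zeta_k(i)| .$$
If $l$ is not selected, then $|g_{k(l)}(l)|\le M_{k(l)}$, so
$$|g_m(l)|\le M_{k(l)}+\sum_{k<m}|\zeta_k(l)| .$$
When we sum over all indices, the terms from the repeats cancel, leaving $\|g_m\|_1\le\delta R$. Adding the two bounds on $\|g_m\|_1$ with weights $\delta$ and $1-\delta$ eliminates $R$ and proves the lemma. ∎

**Theorem 1.** *Let $\mu<1/(2m-1)$. For every instance, Algorithm 1 satisfies*
$$\|r_k\|\le\varepsilon\|y\|\quad\text{for all }k\ge60\,m(1+L).$$
*Moreover, if $\delta=2\eta+12\rho\le\frac14$, then*
$$\|r_{(j+1)m}\|\le\sqrt2\,\delta^j\|y\|\quad\text{for all }j\ge0. \tag{5}$$

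*Proof.* We may assume that the residuals considered are nonzero.

*Step 1: proof of (5).* Suppose that $\|g_k\|_1\le\|g_0\|_1$. Since $\eta\le\frac18$ and $\rho\le\frac1{48}$,
$$\|x_k\|_1\le\rho+\frac{\|g_0\|_1}{1-\eta}\le\frac{2\rho}{1-\eta}\le X:=\frac{16\rho}7\le\frac1{21}.$$
By (3) and Lemma 1(c),
$$\|\zeta_k\|_1\le\left(\tfrac{10}3X+\tfrac76\left(\eta+\tfrac98X\right)\right)M_k\le\delta M_k .$$
Then (4) gives $\|g_{k+1}\|_1\le\|g_k\|_1$. By induction these bounds hold for all $k$, and Lemma 2 yields $\|g_{jm}\|_1\le\delta^j\|g_0\|_1$.

By (4), some $k\in[jm,(j+1)m)$ has $M_k\le\|g_{jm}\|_1/((1-\delta)m)$. For this $k$, (2) gives
$$E_{(j+1)m}\le\frac{M_k\|g_k\|_1}{\lambda}\le\frac{\delta^{2j}\|g_0\|_1^2}{\lambda(1-\delta)m}\le\frac{(1+\eta)\delta^{2j}E_0}{\lambda(1-\delta)}\le2\delta^{2j}E_0 .$$

*Step 2: the case $1-\kappa<1/200$.* Since $1-\kappa\ge\max(\eta,\rho)$, we have $\delta\le14(1-\kappa)\le\sqrt{1-\kappa}<\frac14$. Apply (5) with $j=\lceil2L\rceil$:
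$$E_{(j+1)m}/E_0\le2(1+\tau^2/\varepsilon^2)^{-2}\le\varepsilon^2/(2\tau^2)\le\varepsilon^2 .$$
So $2m(1+L)$ iterations suffice.

*Step 3: the case $1-\kappa\ge1/200$.* Here the one-step argument of [1, 5] is enough. By (2), $M_k^2\ge\lambda E_k/m$ and $E_0\ge\lambda\rho^2/m$. Lemma 1 gives $E_{k+1}\le E_k(1-\frac\kappa{4m}-\frac{E_k}4)$. With $A=1+\frac\kappa{4m}$, this implies $1/E_{k+1}\ge A/E_k+\frac14$. Since $\tau^2+\rho^2\ge\frac12$,
$$\frac{E_0}{E_k}\ge1+\Big(\frac\kappa{4m}+\frac{E_0}4\Big)\sum_{i<k}A^i\ge1+\frac\lambda{8m}\sum_{i<k}A^i .$$
If $\tau=0$, then $8mL$ iterations suffice. Otherwise the last term equals $(A^k-1)/(2\tau^2)$, which is at least $(A^{k/2}-1)/\tau^2$. In the present range,
$$\log A\ge\frac\kappa{5m}\ge\frac{-\log(1-\kappa)}{30m}.$$
Hence $k\ge60mL$ implies $A^{k/2}\ge1+\tau^2/\varepsilon^2$, and so $E_k\le\varepsilon^2E_0$. ∎

### 3.2 The lower bound

The *flat instance* has $n=d=m$ and
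$$G=(1+\mu)I-\mu\mathbf 1\mathbf 1^t,\qquad x^*=\frac{\rho\beta}m\mathbf 1 ,$$
where $\mathbf 1$ is the all-ones vector. The eigenvalues of $G$ are $\lambda$ and $1+\mu$, so it is the Gram matrix of a dictionary of coherence $\mu$. For $\mu=0$, this dictionary is an orthonormal basis.

**Theorem 2.** *Let $\mu<1/(2m-1)$. On the flat instance, if Algorithm 1 satisfies $\|r_N\|\le\varepsilon\|y\|$, then*
$$N\ge m(1+L)/2000 .$$

*Proof.* We reduce the algorithm to an exact scalar recursion. Put $X_k=\sum_lx_k(l)$ and $S_k=\rho-X_k$. On this instance $E_0=\lambda\rho^2/m$, and
$$g_k(i)-g_k(j)=(1+\mu)(x_k(j)-x_k(i)),\qquad\sum_lg_k(l)=\lambda S_k . \tag{6}$$

*Step 1: each iteration turns a smallest coefficient into a largest one.* We prove by induction that $x_k\ge0$, $X_k<1$, $g_k\ge0$, and, for $k\ge1$,
$$g_k(i_{k-1})=\min_lg_k(l)=\langle g_k,x_k\rangle . \tag{7}$$
The case $k=0$ is clear, and so is the induction step when $r_k=0$. Otherwise $s_k=e_i$, where $i=i_k$ maximizes $g_k$ and thus minimizes $x_k$. By Lemma 1(b), $x_{k+1}\ge0$ and $1-X_{k+1}=(1-\gamma_k)(1-X_k)>0$. The vector $\varphi_i-p_{k+1}$ is parallel to $v_k$, hence orthogonal to $r_{k+1}$. This means that $g_{k+1}(i)=\langle g_{k+1},x_{k+1}\rangle$.

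We claim that $i$ maximizes $x_{k+1}$. This is clear for $k=0$. For $k\ge1$, let $j=i_{k-1}$, which maximizes $x_k$. By (7), $\langle r_k,\varphi_j-p_k\rangle=0<H_k$, so $j\ne i$. The vector $b=Gx_k$ is largest at $j$, and its entries are at least $-\mu X_k$. Therefore
$$\langle v_k,\varphi_j-p_k\rangle=-\mu-b(i)-b(j)+\langle x_k,b\rangle\le-(1-X_k)(\mu+b(j))\le0 .$$
Since $r_{k+1}\perp v_k$,
$$g_{k+1}(j)-g_{k+1}(i)=\langle r_{k+1},\varphi_j-p_k\rangle=-\gamma_k\langle v_k,\varphi_j-p_k\rangle\ge0 .$$
By (6), $x_{k+1}(i)\ge x_{k+1}(j)$. The coordinates other than $i$ keep their order, so the claim holds.

This proves (7) at time $k+1$. It also gives $\min g_{k+1}\ge X_{k+1}\min g_{k+1}$, so $g_{k+1}\ge0$.

*Step 2: the scalar recursion.* Define
$$W_k=\frac1{1-X_k},\qquad w_k=W_kx_k,\qquad T_k=1+m\max_lw_k(l),$$
with $T_k=1$ for $k<0$. The vectors $w_k$ and $w_{k+1}$ differ only in coordinate $i_k$. By Step 1, the $m$ numbers $1+mw_k(l)$, once sorted, are therefore $T_{k-m+1}\le\dots\le T_k$. Summing them gives
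$$W_k=\frac1m\sum_{j=0}^{m-1}T_{k-j}. \tag{8}$$

Fix $k\ge1$ and let $\Delta(l)=g_k(l)-\min g_k$. By (7), $\min g_k=\sum_lw_k(l)\Delta(l)$. By (6),
$$\lambda S_k=\sum_l(1+mw_k(l))\Delta(l),\qquad\Delta(l)=\frac{1+\mu}{mW_k}\big(T_k-1-mw_k(l)\big).$$
Writing $V_k=W_kS_k=1-\tau W_k$, we obtain
$$\frac1m\sum_{j=0}^{m-1}T_{k-j}(T_k-T_{k-j})=\frac{\lambda V_k}{1+\mu}.$$
In particular $0\le V_k\le1$. By (8), there is $\tilde T_k\in[T_{k-m+1},T_k]$ such that
$$T_k-W_k=\frac{\lambda V_k}{(1+\mu)\tilde T_k},\qquad 1-\tau T_k=\Big(1-\frac{\tau\lambda}{(1+\mu)\tilde T_k}\Big)V_k . \tag{9}$$

*Step 3: progress over $h=\lfloor m/2\rfloor$ iterations.* At least half of the terms in (8) are at most $T_{k-h}$. Hence, for $k\ge1$,
$$T_k-T_{k-h}\le2(T_k-W_k)\le\frac{2\lambda V_k}{T_{k-m+1}}\le2 . \tag{10}$$
The bound $T_k-T_{k-h}\le2$ also holds for $k\le0$. Since $2h\ge m-1$, we get $T_{k-h}\le T_{k-2h}+2\le3T_{k-m+1}$.

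Let $\sigma_k=1/T_k-\tau$, which equals $\rho$ for $k\le0$. For $k\ge1$, (9) gives
$$T_k\sigma_k\ge(1-\tau\lambda)V_k\ge\tfrac12(1-\kappa)V_k .$$
With $B=12\lambda/(1-\kappa)$, we deduce from (10) that
$$\sigma_{k-h}-\sigma_k=\frac{T_k-T_{k-h}}{T_kT_{k-h}}\le\frac{6\lambda V_k}{T_kT_{k-h}^2}\le\frac{B\sigma_k}{T_{k-h}^2}.$$
Thus every $\sigma_k$ is positive, and $\sigma_k^{-2}\le\sigma_{k-h}^{-2}(1+BT_{k-h}^{-2})^2$.

Now $T_{k-h}^{-2}\le\min(1,2\tau^2+2\sigma_{k-h}^2)$. Setting $D=336\lambda/(1-\kappa)^2\ge2(2B+B^2)$, we find
$$\sigma_k^{-2}\le(1+D\tau^2)\,\sigma_{k-h}^{-2}+D .$$
By (2), $E_k\ge\lambda S_k^2/m$. Also $S_k=1/W_k-\tau\ge\sigma_k$. Iterating and using $\tau^2+\rho^2\le1$, we get
$$\frac{E_0}{E_{jh}}\le\frac{\rho^2}{\sigma_{jh}^2}\le1+D\sum_{i<j}(1+D\tau^2)^i . \tag{11}$$

*Step 4: counting iterations.* Let $j=\lceil N/h\rceil\le3N/m+1$. If $\tau>0$, then (11) and $\varepsilon\le\frac12$ give
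$$(1+D\tau^2)^j\ge1+\tfrac34\tau^2/\varepsilon^2\ge(1+\tau^2/\varepsilon^2)^{3/4}.$$
Comparing power series in $\kappa$ shows that $1+D\tau^2=1+336\kappa/(1-\kappa)^2\le(1-\kappa)^{-336}$. Hence $L\le448j$. If $\tau=0$, this follows directly from (11).

Finally, as in [10], $x_N$ has at most $N$ nonzero entries. So (2) gives $E_N\ge(1-N/m)E_0$, and $N\ge3m/4$. Altogether, $m(1+L)\le1344N+449m\le2000N$. ∎

Since $\frac12<\lambda\le1$, Theorems 1 and 2 describe three regimes.

| Slack | Worst-case iterations, up to absolute constants |
|---|---|
| $0\le\tau\le\varepsilon$ | $m/\varepsilon^2$ |
| $\varepsilon\le\tau\le\frac12$ | $m\,\tau^{-2}\log(2\tau/\varepsilon)$ |
| $\frac12\le\tau<1$ | $m+m\log(1/\varepsilon)\big/\log\frac2{\rho+\eta}$ |

The first row confirms that exponential convergence requires $\beta>\|x^*\|_1$. The second shows that the order $\tau^2/m$ in [5] is optimal there, even for an orthonormal basis. The third improves the earlier bound $m\log(1/\varepsilon)$ by a factor that is unbounded as $\rho$, $\eta$ and $\varepsilon$ tend to zero.

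### 3.3 Exact rates

The *rate* of a run is $\limsup_k\|r_k\|^{1/k}$. The worst-case rate is its supremum over instances and runs. For $a>0$, let $q(a)$ be the positive solution of
$$a\,(q^{-1}+q^{-2}+\dots+q^{-(m-1)})=1,$$
and let $q(0)=0$.

**Theorem 3.** *Let $\mu<1/(2m-1)$.*

*(i) The worst-case rate of MP is $q(\mu)$. For every $k$, the flat instance maximizes $\|\Phi^tr_k\|_\infty/\|\Phi^ty\|_\infty$.*

*(ii) For $0<\rho<1$, Algorithm 1 on the flat instance satisfies*
$$\lim_k\|r_k\|^{1/k}=q(\mu')\ge(1-\kappa)^{2/(m-1)},\qquad\mu'=\frac{1+\mu-\kappa}{(m-1)(1+\mu)+\kappa}.$$

*(iii) As $\rho\to0$, the worst-case rate of Algorithm 1 tends to $q(\mu)$.*

*Proof.* (i) Let $a_k$ list the absolute values of the entries of $g_k$ in nonincreasing order. Define a nonnegative matrix $P$ by
$$(Pa)(j)=a(j+1)+\mu a(1)\quad(j<m),\qquad(Pa)(m)=0 .$$
An MP step erases a largest entry and changes every other entry by at most $\mu a_k(1)$. Hence $a_{k+1}\le Pa_k$ entrywise, and $a_k\le M_0P^k\mathbf 1$.

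On the flat instance, $g_0=M_0\mathbf 1$, and each step adds exactly $\mu M_k$ to the unselected entries. So equality holds for all $k$. By Gelfand's formula, the resulting rate is the spectral radius of $P$. The nonzero eigenvalues of $P$ are the complex solutions of $\mu\sum_{j=1}^{m-1}q^{-j}=1$. By the triangle inequality, the spectral radius is $q(\mu)$.

(ii) By (1), $S_k\to0$, so $W_k\to1/\tau$. Since $W_k\le T_k\le1/\tau$, we also have $\tilde T_k\to1/\tau$. Put $\kappa'=\kappa/(1+\mu)$. Equations (8) and (9) give
$$V_k=\frac1m\sum_{j=0}^{m-1}(1-\kappa'+o(1))V_{k-j},\quad\text{that is,}\quad V_k=\sum_{j=1}^{m-1}(\mu'+o(1))V_{k-j}.$$
All $V_k$ are positive. For each small $e>0$, induction therefore places $V_k$ between positive multiples of $q(\mu'-e)^k$ and $q(\mu'+e)^k$. Hence $V_k^{1/k}\to q(\mu')$. Since $\|g_k\|_1=\lambda V_k/W_k$, the same limit holds for $\|r_k\|^{1/k}$.

For $q=q(\mu')$, the inequality of arithmetic and geometric means gives
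$$q^{-(m-1)/2}\le\frac1m\sum_{j=0}^{m-1}q^{-j}=\frac1{1-\kappa'}\le\frac1{1-\kappa}.$$

(iii) Let $\rho\le1/42$. By (1) and (2), $x_k\to x^*$, so eventually $\|x_k\|_1\le2\rho$. From then on, (3) and Lemma 1(c) give $|\zeta_k(i_k)|\le9\rho M_k$ and $|\zeta_k(j)|\le(\mu+9\rho)M_k$ for $j\ne i_k$. Thus $a_{k+1}\le(P+9\rho\mathbf 1e_1^t)a_k$. The spectral radius of this matrix bounds the worst-case rate from above and tends to $q(\mu)$. The lower bound follows from (ii), because $\mu'\to\mu$. ∎

For large $m$ and $\mu$ near the threshold, (i) gives an asymptotic factor of about $0.285$ per $m$ iterations of MP. The bound of [8] gives about $0.779$.

Part (ii) also shows that Theorem 2 of [4], as printed, needs the factor $1/m$ that appears in [5]. For an orthonormal basis and $\rho=\frac12$, the printed statement gives $E_{k+1}\le\frac{63}{64}E_k$ for large $k$. But $\lim E_k^{1/k}\ge(3/4)^{4/(m-1)}>\frac{63}{64}$ when $m\ge75$.

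### 3.4 Beyond quasi-incoherence

**Theorem 4.** *Let $1/(2m-1)\le\mu<1$ and $0<\rho<1$. There is $n\le C(\rho)m$, with $C(\rho)$ depending only on $\rho$, such that the following holds. For every sufficiently large $N$, there is an instance with an invertible $n\times n$ dictionary on which Algorithm 1 satisfies*
$$\|r_N\|^2\ge\frac{\beta^2}{200N}\qquad\text{and}\qquad\sum_{i\notin\operatorname{support}(x^*)}|x_N(i)|\ge\frac\beta2 .$$
*If $\mu>1/(2m-1)$, this holds however ties are broken. If $\mu=1/(2m-1)$, it holds provided that the first iteration breaks ties in favour of the smallest index.*

We build the dictionary from a prescribed run, as in the lower bounds for MP in general dictionaries [11, 12], which go back to [6]. The run ends exactly at a wrong representation of $y$, whose $l_1$ norm is close to $\beta$. A small tilt of the wrong atoms then forces the algorithm to remove their weight. As in [3], square-summable steps can only do this slowly.

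*Proof.* Let $\mu_*=1/(2m-1)\le\frac13$. Replacing $\mu$ by $\min(\mu,1.1\mu_*)$, we assume $\mu\le1.1\mu_*$.

*Step 1: the prescribed run.* We define $E_k$, $M_k$ and $p_k$ directly, and check in Step 3 that they are those of the algorithm. Set
$$E_0=\rho^2\mu_*,\qquad\omega=\tau e^{-7/\rho},\qquad F(E)=\rho\mu\big(\omega+(1-\omega)E/E_0\big).$$
The slope $\alpha$ of $F$ satisfies $1<\alpha\le1.1/\rho$. While $E_k>0$, put
$$\xi_k=\sqrt{1-E_0+E_k},\quad c_k=\min\Big(\frac{F(E_k)}{\xi_k},\sqrt{E_k}\Big),\quad M_k=\xi_kc_k,\quad E_{k+1}=E_k-c_k^2 .$$
Here $\frac23\le\xi_k^2\le1$. Every step but the last has $M_k=F(E_k)$ and $c_k^2\ge\omega^2\mu_*E_0$. So $E_K=0$ for some $K\le1+(2m-1)/\omega^2$. Since $\mu^2<\mu_*$, we have $M_0=\rho\mu$ and $K\ge2$. We need two properties.

* (A) The sequence $M_k-E_k$, for $k<K$, is strictly decreasing. This holds because $\alpha>1$ and $M_{K-1}\le F(E_{K-1})$.
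* (B) We have $M_k\ge E_k/\rho$, strictly unless $k=0$ and $\mu=\mu_*$. Indeed $F(E_k)$ has this property, and $\sqrt{E_k}/\rho\le1/\sqrt3<\xi_k$.

*Step 2: the dictionary.* Let $n=K+m$. In $\mathbb R^n$, take orthonormal vectors $u_0,\dots,u_{K-1},z$. In their orthogonal complement, take a centred regular simplex $\chi_1,\dots,\chi_m$ with $\|\chi_i\|^2=1-\mu_*$. Define
$$p_k=\sum_{j<k}c_ju_j,\qquad y=p_K,\qquad\psi_k=p_k+\xi_ku_k,\qquad\varphi_i=y/\rho+\chi_i .$$
Let $\Phi=[\psi_0,\dots,\psi_{K-1},\varphi_1,\dots,\varphi_m]$. Since $\|p_k\|^2=E_0-E_k$, all atoms have unit norm. The identity $y=\frac\rho m\sum_i\varphi_i$ defines $x^*$.

By (A), $\langle\psi_j,y\rangle=E_0-E_j+M_j\in(0,\rho\mu]$. For $i\ne i'$ and $j<l$,
$$\langle\varphi_i,\varphi_{i'}\rangle=\mu_*-\frac{1-\mu_*}{m-1}=-\mu_*,\qquad\langle\psi_j,\varphi_i\rangle=\frac{\langle\psi_j,y\rangle}\rho,\qquad\langle\psi_j,\psi_l\rangle=\langle\psi_j,y\rangle .$$
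So the coherence is at most $\mu$.

*Step 3: the algorithm follows the prescribed run.* Suppose that $\Phi x_k=p_k$ with $k<K$. The inner products of $r_k=\sum_{j\ge k}c_ju_j$ with the atoms are:

* $0$ for $\psi_j$ with $j<k$;
* $E_k-E_j+M_j>0$ for $\psi_j$ with $j\ge k$;
* $E_k/\rho$ for each $\varphi_i$.

By (A) and (B), the algorithm selects $+\psi_k$. The maximizer is unique, except when $k=0$ and $\mu=\mu_*$, where the tie rule applies. Then $v_k=\xi_ku_k$, $\gamma_k=M_k/\xi_k^2$ and $\Phi x_{k+1}=p_{k+1}$. In particular $r_K=0$.

We have $\alpha\gamma_k\le\frac{1.1}\rho\cdot\frac32\rho\mu\le0.605$. Hence
$$F(E_{k+1})=F(E_k)-\alpha\gamma_kM_k\ge(1-\alpha\gamma_k)F(E_k)\ge e^{-2\alpha\gamma_k}F(E_k).$$
Since $F(E_K)=\omega F(E_0)$, it follows that $\sum_{k<K}\gamma_k\ge7/2.2$. Also $\gamma_0=\rho\mu<0.37$.

Let $t(x)$ be the sum of the coordinates of $x$ on $\psi_1,\dots,\psi_{K-1}$. Then
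$$1>t(x_K)=1-\prod_{k=1}^{K-1}(1-\gamma_k)\ge1-e^{-2.8}>0.9 . \tag{12}$$

*Step 4: the tilt.* For small $\theta>0$, obtain $\Phi_\theta$ by replacing $\psi_j$ with $\sqrt{1-\theta^2}\,\psi_j+\theta z$ for $1\le j<K$. The signal and $x^*$ are unchanged. Inner products between two tilted atoms are at most $\rho\mu+\theta^2<\mu$, and the others do not grow in absolute value. So the coherence is still at most $\mu$.

The columns of $\Phi$ span $z^\perp$, so $\ker\Phi$ is the line spanned by $x^*-x_K$, and $t(x^*-x_K)\ne0$. Suppose $\Phi_\theta x=0$. The $z$ component gives $t(x)=0$. Multiplying the tilted coordinates of $x$ by $\sqrt{1-\theta^2}$ then gives a vector of $\ker\Phi\cap\ker t=\{0\}$. So $\Phi_\theta$ is invertible.

Denote the run on $\Phi_\theta$ by primes. The Gram matrix has changed by $O(\theta^2)$, and the only possible tie in Step 3 involves untilted atoms. Given the selected vertices, the iterates are smooth functions of the Gram matrix, by Lemma 1(b). For small $\theta$, the first $K$ selections are therefore unchanged, and
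$$x'_K=x_K+O(\theta^2),\qquad r'_K=-\theta\,t(x_K)z+O(\theta^2).$$
By (12), $t(x'_K)\ge0.9$ and $\|r'_K\|\le\theta$ for small $\theta$.

*Step 5: the slow phase.* Every signed atom $a$ of $\Phi_\theta$ has $|\langle a,y\rangle|\le\rho\mu$. Thus
$$\|a-y\|^2\ge1-\mu_*(2.2\rho-\rho^2)\ge0.6 .$$
For $k\ge K$ and small $\theta$, this gives $\|v'_k\|\ge\sqrt{0.6}-\theta\ge\frac34$. By Lemma 1(b), $\sum_{k\ge K}(\gamma'_k)^2\le\frac{16}9\theta^2$. Iteration $k$ lowers $t$ by at most $2\gamma'_k$, so the Cauchy–Schwarz inequality gives
$$t(x'_N)\ge0.9-\tfrac83\theta\sqrt N\qquad(N\ge K).$$
For large $N$, choose $\theta=0.15/\sqrt N$. Then $t(x'_N)\ge\frac12$, and
$$\|r'_N\|^2\ge\langle r'_N,z\rangle^2=\theta^2t(x'_N)^2\ge\frac1{200N}.\qquad∎$$

The dictionary has to depend on $N$, since convergence is exponential on any fixed invertible dictionary when $\rho<1$ [1, 9]. Theorem 4 shows that no exponential rate can be guaranteed in terms of $m$, $\mu$, $\rho$ and the size of the dictionary. From the threshold $\mu=1/(2m-1)$ onward, the generic bound (1) is optimal for large $N$ up to an absolute constant, including its dependence on $\beta$. In the worst case, a much larger ball therefore speeds up the algorithm below the threshold and slows it down above.

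## References

[1] A. Beck and M. Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. *Math. Methods Oper. Res.*, 59:235–247, 2004.

[2] T. T. Cai, L. Wang and G. Xu. Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inf. Theory*, 56(7):3516–3522, 2010.

[3] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM J. Control*, 6(4):509–516, 1968.

[4] F. Cherfaoui, V. Emiya, L. Ralaivola and S. Anthoine. Frank-Wolfe algorithm for the exact sparse problem. arXiv:1812.07201, 2018.

[5] F. Cherfaoui, V. Emiya, L. Ralaivola and S. Anthoine. Recovery and convergence rate of the Frank-Wolfe algorithm for the m-EXACT-SPARSE problem. arXiv:1905.10443, 2019.

[6] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

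[7] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

[8] R. Gribonval and P. Vandergheynst. On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Trans. Inf. Theory*, 52(1):255–261, 2006.

[9] J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Program.*, 35:110–119, 1986.

[10] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[11] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[12] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 19:509–524, 2003.

[13] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. arXiv:1506.00552, 2015.

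[14] J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. arXiv:1512.06142, 2015.

[15] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 50(10):2231–2242, 2004.

[16] S. Vijaykumar. Frank-Wolfe meets metric entropy. arXiv:2205.08634, 2022.

[17] *From Frank-Wolfe to projected-vertex descent.* arXiv:2612.20602, 2026.
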